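# The order of convergence of coordinate ascent through random Givens rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating a random pair of columns by the best angle is a simple way to optimize over orthogonal matrices. The known guarantees for this random rule are sublinear or linear, although cyclic versions of the method converge quadratically on eigenvalue problems. Here we determine the order of convergence of the random rule, by reducing it to a process on metrics in which a random edge is replaced by its shortest detour. Near a solution in dimension $d$, the number of correct digits almost surely grows at least like $e^{t/\beta_d}$ over $t$ sweeps, where $\binom{2\beta_d}{\beta_d}\sim\pi d$. This rate is exact for almost every perturbation of the objective within a one-parameter family. It amounts to one doubling every $(\frac14+o(1))d^2\ln d$ rotations, a quarter of the time needed to visit all pairs. We apply the results to sparse PCA, orthogonal tensor decomposition and Jacobi's eigenvalue method.

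## 1 Introduction

Many learning problems ask for a hidden orthonormal basis of $\mathbb R^d$. Shalit and Chechik (2013) proposed to find it by coordinate steps on the orthogonal group: draw one of the $N=d(d-1)/2$ pairs of columns uniformly at random, and rotate it by the best angle. They applied this to sparse PCA and to tensor decomposition, and gave an $O(1/n)$ bound on the squared gradient within $n$ rotations. Later, Usevich, Li and Comon (2020) proved local linear convergence for related tensor algorithms with gradient-based pivots. Detherage and Shah (2025) proved linear convergence in expectation for matrix factorizations with uniformly random pivots.

Expectations cannot show more than a linear rate, since with probability $(1-1/N)^n$ a given pair is never drawn. A typical run is much faster. Jacobi's method squares its error once every pair has been visited (Wilkinson, 1962; Schönhage, 1964). For random pivots, this suggests that the number of correct digits doubles once per coupon-collector time, or every $N\ln N\sim d^2\ln d$ rotations.

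In this paper we ask **what the order of convergence under random pivots really is**. We find that the coupon-collector time is right only for the first doubling. Later doublings come four times faster. In *sweeps* of $N$ rotations, the long-run doubling time is

$$
\tfrac12\ln d+\tfrac14\ln\ln d+\tfrac14\ln\frac{\pi^3}{\ln4}+o(1).\tag{1}
$$

To our knowledge this order has not been determined before, even for symmetric matrices.

Section 2 introduces the objectives and a process that tracks the exponents of their errors. Section 3 states the results. Sections 4 and 5 show that they cover both applications of Shalit and Chechik in the noiseless case, as well as Jacobi's method. All results are local and assume exact arithmetic.

## 2 Givens coordinate ascent near a solution

Let $d\ge3$, and let $\mathcal O_d$ be the orthogonal group. Multiplying $U\in\mathcal O_d$ on the right by the Givens rotation $G(i,k,\theta)$ replaces its columns $u_i,u_k$ by $\cos\theta\,u_i+\sin\theta\,u_k$ and $\cos\theta\,u_k-\sin\theta\,u_i$. If the solution is $V$, we replace $U$ by $V^TU$, so that the solution becomes $I$.

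### 2.1 Separable objectives

**Definition 1.** An objective is *separable* if near $I$ it has the form $f(U)=\sum_{a,i}\psi_{ai}(U_{ai})$, where the $\psi_{ai}$ are real-analytic, $\psi_{ai}'(0)=0$ for $a\ne i$, and

$$
\kappa_{ik}:=\psi_{ii}'(1)+\psi_{kk}'(1)-\psi_{ik}''(0)-\psi_{ki}''(0)>0\qquad(i\ne k).
$$

For such an objective,

$$
f(U)=f(I)-\tfrac12\sum_{i<k}\kappa_{ik}U_{ik}^2+O(\|U-I\|^3).
$$

For $U$ near $I$, the function $\theta\mapsto f(UG(i,k,\theta))$ has a unique local maximizer $\theta_{ik}(U)$ near $0$. The *step at pivot $ik$* is the map $U\mapsto UG(i,k,\theta_{ik}(U))$.

We also use the perturbed objectives

$$
f_\mu(U)=f(U)+\frac\mu2\sum_{a<i}\left(U_{ia}^2-U_{ai}^2\right),\qquad\mu\in\mathbb R.
$$

They are separable and have the same $\kappa_{ik}$ as $f$.

### 2.2 The order of a sequence of pivots

A *word* $w$ is a finite sequence of pivots. Let $\Phi_w$ be the composition of its steps.

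**Definition 2.** The *order* $\operatorname{ord}_f(w)$ is the supremum of the integers $m$ such that $\|\Phi_w(U)-I\|=O(\|U-I\|^m)$ as $U\to I$.

Orders 2 and 3 are the usual quadratic and cubic convergence. Extending a word cannot lower its order.

### 2.3 The detour process

Tracking a separate exponent for each matrix entry is an idea of Mascarenhas (1995). He used it to design deterministic Jacobi schedules of order 3 per 1.25 sweeps; see also Rhee and Hari (1993). We record such exponents as edge lengths of the complete graph on $d$ vertices.

> **Algorithm 1: The detour process**
>
> **Input:** a word $w$.
>
> 1. Set $D_{ik}=1$ for every edge $ik$.
> 2. For each pivot $ik$ of $w$ in turn, set $D_{ik}\leftarrow\min_{j\ne i,k}(D_{ij}+D_{jk})$.
>
> **Output:** $m(w)=\min D_{ik}$ and $\bar m(w)=\max D_{ik}$.

By induction, $D$ is always a metric and its entries never decrease. The update is monotone and homogeneous in $D$, so

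$$
m(ww')\ge m(w)m(w'),\qquad \bar m(ww')\le\bar m(w)\bar m(w'),\qquad 1\le m(w)\le\bar m(w)\le2^{|w|}.\tag{2}
$$

A word containing every pair has $m(w)\ge2$.

## 3 Order of convergence for random pivots

Let $w_n$ consist of the first $n$ terms of a sequence of independent uniform pivots, and put $U_n=\Phi_{w_n}(U_0)$. We first show that the detour process governs the error, and then compute its growth rate. The proofs are in the appendices.

**Theorem 1** (Order of a word). *Let $f$ be separable.*

1. *Every word satisfies $\operatorname{ord}_f(w)\ge m(w)$.*
2. *For all but countably many $\mu$, every word satisfies $\operatorname{ord}_{f_\mu}(w)=m(w)$.*

**Definition 3.** The constant $\beta_d$ is defined by $1/\beta_d=\lim_{n\to\infty}\frac Nn\ln m(w_n)$.

By (2) and the subadditive ergodic theorem (Kingman, 1973), the limit exists almost surely and in mean. It is a positive finite number depending only on $d$.

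**Theorem 2** (Order of a trajectory). *Let $f$ be separable.*

1. *For every $U_0$ in a neighborhood of $I$, almost surely*
$$
\liminf_{n\to\infty}\frac Nn\ln\ln\frac1{\|U_n-I\|}\ge\frac1{\beta_d}.
$$
2. *For almost every $\mu\in[-1,1]$ and almost every $U_0$ near $I$, the iterates for $f_\mu$ almost surely satisfy*
$$
\lim_{n\to\infty}\frac Nn\ln\ln\frac1{\|U_n-I\|}=\frac1{\beta_d}.
$$

Our main result identifies this constant. Write $\binom{2\beta}{\beta}=\Gamma(2\beta+1)/\Gamma(\beta+1)^2$.

**Theorem 3** (The growth constant). *As $d\to\infty$,*

$$
\binom{2\beta_d}{\beta_d}=(\pi+o(1))\,d .
$$

*Equivalently, the doubling time $\beta_d\ln2$ is given by (1).*

The formula has a short informal explanation. Suppose that after $t$ sweeps a fraction $z=x^\beta e^{-t}$ of the edges have length at most $x$, whenever $z$ is small. The number of detours of length at most $x$ available to a pair is then roughly Poisson, with mean $dz^2/\binom{2\beta}\beta$. Each edge received its length an exponential time ago. The assumed profile therefore reproduces itself when

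$$
1=\int_0^\infty\left(1-e^{-dz^2/\binom{2\beta}\beta}\right)\frac{\mathrm dz}{z^2}=\sqrt{\pi d\Big/\binom{2\beta}\beta}.
$$

The edge lengths are dependent, so the proof replaces this calculation by two one-sided inductions.

For a particular objective, cancellations might make the algorithm faster than the detour process. The next theorem rules this out, to leading order, for any fixed number of doublings. It needs no perturbation.

**Theorem 4** (Onset of each order). *Fix an integer $r\ge0$, and for each $d$ let $f$ be any separable objective. Let $n_r$ be the first $n$ with $\operatorname{ord}_f(w_n)>2^r$. Then, as $d\to\infty$,*

$$
\frac{n_r}{d^2\ln d}\longrightarrow1+\frac r4\qquad\text{in probability.}
$$

Thus quadratic convergence sets in after about $d^2\ln d$ rotations, cubic after $\frac54d^2\ln d$, and quintic after $\frac32d^2\ln d$.

## 4 Sparse PCA

The full-dimensional sparse PCA algorithm of Shalit and Chechik maximizes an objective of Journée et al. (2010),

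$$
f(U)=\sum_{l,i}\big[\,|(AU)_{li}|-\gamma\,\big]_+^2,\qquad\gamma>0.
$$

Consider noiseless data $A=ZV^T$, where $V\in\mathcal O_d$ and the columns of $Z$ have disjoint supports. Assume that every column has an entry of modulus greater than $\gamma$, and that no entry has modulus exactly $\gamma$.

In the variable $V^TU$, the objective has the form of Definition 1 with

$$
\psi_{ai}(y)=\psi_a(y)=\sum_l[\,|Z_{la}y|-\gamma]_+^2 .
$$

This function vanishes near $0$, and near $1$ it is a quadratic with positive slope. Hence $f$ is separable.

The global line search agrees with our local step. Indeed, it is $\pi/2$-periodic, and $\psi_a(y)<y^2\psi_a(1)$ for $0<|y|<1$. At the solution, its only maximizer with $|\theta|\le\pi/4$ is therefore $0$. With the angle chosen in this range, Theorems 1–4 apply.

## 5 Orthogonal tensor decomposition

### 5.1 Third-order tensors

Let $T=\sum_a\lambda_av_a^{\otimes3}$, with orthonormal $v_a$ and $\lambda_a>0$. The tensor algorithm of Shalit and Chechik maximizes $\sum_iT(u_i,u_i,u_i)$. This objective is separable, with $\psi_{ai}(y)=\lambda_ay^3$ and $\kappa_{ik}=3(\lambda_i+\lambda_k)$. At the solution, the line search maximizes

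$$
\lambda_i(\cos^3\theta-\sin^3\theta)+\lambda_k(\cos^3\theta+\sin^3\theta).
$$

Both brackets are at most $1$, and both equal $1$ only at $\theta=0$. Near the solution their algorithm thus takes exactly our steps, and Theorems 1–4 apply for all positive weights.

### 5.2 Symmetric matrices

Let $A$ be symmetric with eigenvalues $\lambda_1>\dots>\lambda_d$, and choose $\omega_1>\dots>\omega_d$. The objective $\sum_i\omega_iu_i^TAu_i$ is separable, with $\kappa_{ik}=2(\lambda_i-\lambda_k)(\omega_i-\omega_k)$. Its step is the small rotation that annihilates $(U^TAU)_{ik}$. The theorems therefore also cover Jacobi's method with uniformly random pivots.

## 6 Conclusion

We reduced the final phase of random Givens coordinate ascent to a process on metrics, and found its doubling time up to $o(1)$ sweeps. By Theorem 1, a schedule that visits every pair in each sweep doubles the number of digits at least once per sweep. In the setting of Theorem 2(2), sampling with replacement is therefore slower by a factor of at least $(\frac12+o(1))\ln d$.

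One question remains open. For a specified unperturbed objective, such as the tensor objective, we proved the guarantee of Theorem 2(1) and the two-sided thresholds of Theorem 4. We have not proved that equality holds in Theorem 2(1) for that objective.

## A Proofs of Theorems 1 and 2

For $i<k$ put $x_{ik}=x_{ki}=U_{ik}$. These $N$ numbers are analytic coordinates near $I$, and $|x|\asymp\|U-I\|$. Let $g_{ik}(U)$ be the derivative of $f(UG(i,k,\theta))$ at $\theta=0$, so that $g_{ki}=-g_{ik}$.

**Lemma 1.** *There are functions $K_{ik},Q_{ika},J_{ik}$, analytic near $I$, with $K_{ik}(I)=\kappa_{ik}=1/J_{ik}(I)$ and*

$$
g_{ik}=K_{ik}U_{ik}+\sum_{a\ne i,k}Q_{ika}U_{ai}U_{ak},\qquad\theta_{ik}=J_{ik}\,g_{ik}.\tag{3}
$$

*Proof.* We have $g_{ik}=\sum_a[\psi_{ai}'(U_{ai})U_{ak}-\psi_{ak}'(U_{ak})U_{ai}]$. A term with $a\ne i,k$ is an analytic multiple of $U_{ai}U_{ak}$. The terms $a=i$ and $a=k$ are analytic multiples of $U_{ik}$ and $-U_{ki}$. At $I$ their multipliers are $\psi_{ii}'(1)-\psi_{ik}''(0)$ and $\psi_{kk}'(1)-\psi_{ki}''(0)$. Eliminating $U_{ki}$ through $\sum_aU_{ai}U_{ak}=0$ gives the first formula.

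It follows that $\theta\mapsto g_{ik}(UG(i,k,\theta))$ has derivative $-\kappa_{ik}$ at $U=I$, $\theta=0$. The implicit function theorem gives the second formula. ∎

*Proof of Theorem 1.* (1) Let $\xi$ be the initial error. We show by induction along $w$ that $U_{ab}=O(\xi^{D_{ab}})$ for $a\ne b$.

At pivot $ik$, (3) and the triangle inequality give $\theta_{ik}=O(\xi^{D_{ik}})$. By the triangle inequality again, the rotation preserves all the current bounds. After it, $g_{ik}=g_{ki}=0$. Hence (3) bounds $|U_{ik}|$ and $|U_{ki}|$ by $O(\sum_{a\ne i,k}|U_{ai}U_{ak}|)$, which is the update of Algorithm 1.

(2) Let $s_{ai}=\operatorname{sgn}(i-a)$ and $i<k$. Using orthogonality of the columns, the perturbation adds to $g_{ik}$ the quantity

$$
-\mu\sum_a(s_{ai}-s_{ak})U_{ai}U_{ak}=-\mu\sum_{a\ne i,k}(s_{ai}-s_{ak}+1)U_{ai}U_{ak}.
$$

The last coefficient is $-1$ for $i<a<k$ and $+1$ otherwise. Since $U_{ba}=-U_{ab}+O(|x|^2)$, the added quantity is $-\mu\big(\sum_{a\ne i,k}x_{ia}x_{ak}+O(|x|^3)\big)$.

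Substitute $\mu=1/\nu$, $x=\nu y$ and $\theta=\nu\varphi$. The equation for the angle, divided by $\nu$, is analytic in $(y,\varphi,\nu)$. At $\nu=0$ it reads

$$
\kappa_{ik}(y_{ik}-\varphi)=\sum_{a\ne i,k}y_{ia}y_{ak},
$$

and the rotation only subtracts $\varphi$ from $y_{ik}$. The rescaled step is thus analytic in $(y,\nu)$, and at $\nu=0$ it is

$$
y_{ik}\leftarrow\kappa_{ik}^{-1}\sum_{a\ne i,k}y_{ia}y_{ak}.
$$

Compositions of these maps have nonnegative coefficients. No terms cancel, so the lowest degree in coordinate $e$ is exactly $D_e$.

Choose $e$ with $D_e=m:=m(w)$. Let $p_w(\mu,x)$ be the degree-$m$ Taylor part of coordinate $e$ of $\Phi_w$. It is a polynomial in $\mu$, because implicit differentiation divides only by the $\kappa_{ik}$. By the rescaling,

$$
p_w(\mu,x)=\mu^{m-1}q_w(x)+\text{lower powers of }\mu,\tag{4}
$$

where $q_w\ne0$ and its nonzero coefficients are at least $(\max\kappa_{ik})^{1-m}$. So $p_w(\mu,\cdot)$ vanishes for only finitely many $\mu$. There are countably many words. ∎

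*Proof of Theorem 2.* (1) The gap $f(I)-f(U)\asymp\|U-I\|^2$ does not increase under a step, so a small sublevel neighborhood of $I$ is invariant. Fix a word containing all pairs. It has order at least 2, so it halves the gap if the neighborhood is small enough. Almost surely it occurs infinitely often, and then $U_n\to I$.

Cut the pivots into blocks of length $\ell$. There are finitely many possible blocks. By Theorem 1, a block $w$ therefore increases $\ln\ln(1/\|U-I\|)$ by at least $\ln m(w)-o(1)$. By the law of large numbers, the lower limit in the theorem is at least $\frac N\ell\mathbb E\ln m(w_\ell)$. Let $\ell\to\infty$. For a fixed pivot sequence, this argument is uniform in $U_0$.

(2) We use a Cartan-type estimate, familiar from complex dynamics, to pass from one Taylor coefficient to almost all values. Fix a typical pivot sequence, and write $m_n=m(w_n)\le2^n$ and $p_n=p_{w_n}$. Let $x$ range over a small box on which (1) holds for all $|\mu|\le1$.

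*The coefficient.* A one-variable polynomial of degree at most $m$ with leading coefficient $c$ has modulus at least $|c|\delta^m$ outside a set of length $2m\delta$, for $\delta\le1$. Apply this to (4), one variable at a time, with $\delta=1/(n^2m_n)$. By the Borel–Cantelli lemma, almost every $(\mu,x)$ satisfies

$$
\ln|p_n(\mu,x)|\ge-Cnm_n\qquad\text{for all large }n.\tag{5}
$$

Fix such a point. Let $F_n(\zeta)=p_n(\mu,x)\zeta^{m_n}+\cdots$ be the chosen coordinate of $\Phi_{w_n}(\zeta x)$.

*A common domain.* For some $C\ge2$, each step is holomorphic on the complex ball $|y|<1/C$ and multiplies $|y|$ by at most $C$. Cut the pivots into shortest consecutive epochs containing all pairs. Their lengths are independent with geometric tails, so epoch $j$ has length at most $j$ for all large $j$.

Such an epoch keeps the ball $|y|<C^{-j}$ inside the unit ball and has order at least 2. By the Schwarz lemma it maps $|y|<C^{-4j}$ into $|y|<C^{-6j}\le C^{-4(j+1)}$. By part (1), at the start of some late epoch $j$, the image of the segment $\{\zeta x:0\le\zeta\le1\}$ lies in $|y|<C^{-4j}$. Consequently all the $F_n$ are holomorphic and bounded by $1$ on one open rectangle $\Omega\supset[0,1]$.

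*The values.* By the maximum principle, $\ln|F_n(\zeta)/\zeta^{m_n}|-C'm_n$ is a nonpositive subharmonic function on $\Omega$, for a suitable $C'$. The harmonic measure of $\Omega\setminus[\frac12,1]$ seen from $0$ dominates a multiple of length on the slit. The sub-mean inequality and (5) give

$$
\int_{1/2}^1\ln\frac1{|F_n(\zeta)|}\,\mathrm d\zeta=O(nm_n).
$$

By Markov's inequality and Borel–Cantelli, almost every $\zeta\in[\frac12,1]$ satisfies $\ln(1/|F_n(\zeta)|)\le n^3m_n$ eventually. For the start $\zeta x$, the upper limit is therefore at most $\lim\frac Nn\ln m_n=1/\beta_d$. Fubini's theorem completes the proof. ∎

## B Proof of Theorem 3

Give each edge an independent Poisson clock of rate 1, and update the edge when its clock rings. Time is now measured in sweeps. An edge is *silent* on an interval if its clock does not ring there. By homogeneity, we may start from any constant length. Put

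$$
L=\ln d,\qquad z(t,x)=x^\beta e^{-t},\qquad B=\binom{2\beta}\beta^{-1}=\int_0^1(1-v)^\beta\,\mathrm d(v^\beta).
$$

Fix $0<\varepsilon\le\frac14$. We will choose $\beta$ so that $\pi dB=1\pm\varepsilon$. In both cases $\beta\sim L/\ln4$. Throughout, $d$ is large, and $c>0$ denotes constants depending on $\varepsilon$. An event is *very likely* if it fails with probability smaller than every power of $d$. We use the identity

$$
\int_0^\infty(1-e^{-az^2})z^{-2}\,\mathrm dz=\sqrt{\pi a}.\tag{6}
$$

### B.1 Short edges disappear

Let $\pi dB=1-\varepsilon$, and start all edges at length $D_0=e^{1/\sqrt L}$. The *relative length* of an edge or walk at time $t$ is its length times $e^{-t/\beta}$. Let $n_i(t,\rho)$ count the edges at $i$ of relative length at most $\rho$, and set

$$
\Psi(\rho)=\max\{d\rho^\beta,\ (1+\varepsilon\rho^2)^\beta\},\qquad0<\rho\le2.
$$

Note that $\Psi(\rho)/\rho^\beta$ is nonincreasing, that $\Psi(\rho)=d\rho^\beta$ for $\rho\ge0.3$, and that $\Psi(1/32)\ge d^c$.

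Call time $t$ *good* if all relative lengths exceed $1/32$ and $n_i(t,\rho)\le\Psi(\rho)$ for all $i$ and $\rho$.

**Lemma 2** (Walks). *At a good time, let $\rho^\beta\le L^2$. Among the walks from a given vertex with relative length at most $\rho$, at most $d^2B\rho^{2\beta}+d^{-c}\Psi(\rho)$ have two edges, and at most $d^{-c}\Psi(\rho)$ have three.*

*Proof.* We have $\Psi(\rho)=d^{o(1)}\phi(\rho)^\beta$, where $\phi(\rho)=\max\{4\rho,1+\varepsilon\rho^2\}$. For $v,v'>0$ with $v+v'\le1$,

$$
16vv'\le4(v+v'),\qquad4v(1+\varepsilon v'^2)<4(v+v'),\qquad(1+\varepsilon v^2)(1+\varepsilon v'^2)<1+\varepsilon(v+v')^2.
$$

Hence $\phi(v)\phi(v')\le\phi(v+v')$, with equality only at $v=v'=\frac12$.

Consider walks with three edges, and walks with two edges of which one has relative length below $0.3$. Round their relative edge lengths up to multiples $v_l$ of $1/L$. This gives $O(L^3)$ classes, each containing at most $\prod_l\Psi(v_l)$ walks. Here $v_l\ge1/32$ and $\sum v_l\le\rho+3/L\le1+o(1)$. By compactness, $\prod\phi(v_l)\le(1-c)\phi(\sum v_l)$. These walks therefore number at most $d^{-c}\Psi(\rho)$.

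In the remaining walks, both edges have relative length at least $0.3$. A vertex has at most $dv^\beta$ such edges of relative length at most $v$. These walks thus number at most $d^2\int_0^\rho(\rho-v)^\beta\,\mathrm d(v^\beta)=d^2B\rho^{2\beta}$. ∎

**Lemma 3** (Extinction). *If $t\ge t_1:=\beta\ln(4x)\ge0$, then*

$$
\Pr\big(t_1\text{ is good and }\min D(t)\le x\big)\le d^{1+\varepsilon}(1+t-t_1)^2e^{-(t-t_1)}.
$$

*Proof.* Take an edge $e_1$ of length at most $x$ at time $t$. If it rang after $t_1$, go back to its last ring, and let $e_2$ be the shorter edge of the detour used then. Continue backwards from that time with $e_2$, and so on, until time $t_1$ is reached.

Consecutive edges of this chain share a vertex, and $D_{e_l}(t_1)\le x/2^{l-1}$. At time $t_1$, length $x$ has relative length $1/4$. If $t_1$ is good, the chain therefore has at most three edges, and there are $O(d\,\Psi(1/4)^3)\le d^{1+\varepsilon}$ possible chains.

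The edges of a chain are silent on consecutive intervals covering $(t_1,t]$, separated by their rings. Integrating over these ring times, a given chain of $q$ edges has probability at most $(t-t_1)^{q-1}e^{-(t-t_1)}$. ∎

**Lemma 4.** *With probability at least $1-d^{-1/5}$, all times in $[0,L^3]$ are good.*

*Proof.* Call $t$ *very good* if all relative lengths exceed $1/31$ and $n_i(t,\rho)\le(1-\varepsilon/4)\Psi(\rho)$ for all $i,\rho$. Time $0$ is very good because $D_0^\beta\to\infty$. If $t$ is very good, then all of $[t,t+1/L]$ is good, since lengths never decrease. So fix $t$ in the grid of mesh $1/L$. We bound the probability that $[0,t]$ is good but $t$ is not very good.

Apply Lemma 3 with $x=e^{t/\beta}/31$; if $t_1<0$, then $x<D_0$ and there is nothing to prove. As $\ln(31/4)/\ln4>1.47$, the first condition fails with probability at most $d^{-0.22}$.

We show that the second condition is very likely. Fix $i$ and $\rho\in[1/32,2]$, and put $x=\rho e^{t/\beta}$. We may assume $x\ge D_0$. Let

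$$
\tau_k=\inf\Big\{s\ge0:\min_{j\ne i,k}\big(D_{ij}(s)+D_{jk}(s)\big)>x\Big\},\qquad M(s)=\#\{k\ne i:\tau_k>s\}.
$$

If $D_{ik}(t)\le x$, then $ik$ is silent on $(\tau_k,t]$. Round the $\tau_k$ up to the grid. The set of $k$ rounded to a given $s\le t$ is known at time $s$, so the number of those edges silent on $(s,t]$ is conditionally binomial. By Chernoff's bound, it is very likely at most $1+1/L$ times its mean, plus $L^4$. Summing over $s$ gives

$$
n_i(t,\rho)\le(1+o(1))\int_{-\infty}^tM(s)e^{s-t}\,\mathrm ds+L^9.\tag{7}
$$

In the variable $z=z(s,x)$, the integral is $\rho^\beta\int_{\rho^\beta}^\infty Mz^{-2}\,\mathrm dz$. Put $H=16/\varepsilon$ and split it into three ranges.

*The range $z\ge H$.* This includes all $s<0$. Since $M\le d$, its contribution is at most $d\rho^\beta/H$.

*The range $z\le1/H$.* Lemma 2 gives $M\le d^2Bz^2+d^{-c}\Psi(z^{1/\beta})$. We have $e^{s-t}\Psi(z^{1/\beta})\le\Psi(\rho)$, and this range lasts for time $O(L)$. Since $dB<1$, its contribution is at most $d\rho^\beta/H+o(\Psi(\rho))$.

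*The range $1/H\le z\le H$.* We claim that, very likely,

$$
M(s)\le d\big(1-e^{-dBz^2}\big)+o(d).\tag{8}
$$

By monotonicity it suffices to treat grid times $s$. Let $s'=s-\ln L$. This is positive because $x\ge D_0$, and $z(s',x)=Lz\le L^2$.

Consider a detour from $i$ to $k$ of length at most $x$ at time $s$. If one of its edges rang in $(s',s]$, then at time $s'$ there was a three-edge walk from $i$ to $k$ of length at most $x$. By Lemma 2, this accounts for $o(d)$ vertices $k$.

Let $p_k$ count the detours from $i$ to $k$ of length at most $x$ at time $s'$. They are edge-disjoint, and each stays silent on $(s',s]$ with probability $L^{-2}$. Let $X$ count the $k$ for which at least one stays silent. Conditionally on the past at $s'$, concavity and Lemma 2 give

$$
\mathbb EX\le d\Big(1-(1-L^{-2})^{\sum_kp_k/d}\Big)\le d\big(1-e^{-dBz^2}\big)+o(d).
$$

The silence of an edge $e$ affects $X$ by at most the number $c_e$ of these detours that use it. Since $s'$ is good, $c_e\le\Psi(31/32+o(1))\le d^{1-c}$. Also $\sum_ec_e=2\sum_kp_k\le d^{1+o(1)}$. The bounded-differences inequality (McDiarmid, 1989) now gives

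$$
\Pr(X>\mathbb EX+d/L)\le\exp\Big(-\frac{2d^2}{L^2\sum_ec_e^2}\Big)\le\exp(-d^{\,c-o(1)}).
$$

This proves (8).

By (6), the three ranges and (7) yield

$$
n_i(t,\rho)\le\big(\sqrt{1-\varepsilon}+2/H+o(1)\big)\Psi(\rho)\le\big(1-\tfrac38\varepsilon+o(1)\big)\Psi(\rho).
$$

A union bound over $i$, and over a grid of mesh $L^{-2}$ in $\ln\rho$, gives the second condition. Finally, sum the failure probabilities over the $O(L^4)$ grid times. ∎

### B.2 Short detours persist

Now let $\pi dB=1+\varepsilon$, and start all edges at length $1/10$. At negative times keep this length, and let the clocks ring without effect.

**Lemma 5.** *It is very likely that*

$$
\#\{j\ne i,k:D_{ij}(t)+D_{jk}(t)\le x\}\ge z(t,x)^2\tag{9}
$$

*for all integers $t\in[-L,L^3]$, all $i\ne k$, and all $x$ with $d^{0.2}\le z(t,x)\le d^{0.3}$.*

*Proof.* For $t\le0$ we have $x\ge e^{-L/\beta}>1/5$, and the count is $d-2$. For $t>0$ we use induction on $t$. Fix $i,k,x$. It suffices to show that (9) is very likely with an extra factor $1+\varepsilon/2$ on the right, since a grid of mesh $L^{-2}$ in $\ln x$ then covers all $x$. Put

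$$
s_0=\beta\ln(x/2),\qquad t_0=\lfloor s_0-L/4\rfloor,\qquad t'=t_0+L/5,
$$

$$
\mathcal J=[s_0-L^{0.7},s_0+L^{0.7}],\qquad\mathcal I=\{a:|a/x-\tfrac12|\le L^{-0.4}\}.
$$

Then $t_0\ge-L$ and $\mathcal J\subset(t',t)$. For $a\in\mathcal I$ we have $\ln z(s_0,a)=O(L^{0.6})$ and $z(t_0,a)=d^{1/4+o(1)}$. Condition on a past up to $t_0$ for which (9) holds at $t_0$.

*Separating the two endpoints.* Let $S_i$ consist of the vertices $l\ne i,k$ such that $il$ is silent on $(t_0,t']$ and $kl$ is not. Define $S_k$ symmetrically. Let $W$ contain the vertices outside $S_i\cup S_k\cup\{i,k\}$. Very likely $|W|=(1-o(1))d$.

Given $j\ne i,k$, $s\in\mathcal J$ and $a\in\mathcal I$, call $l\in S_i\setminus\{j\}$ *usable* if $il$ is silent on $(t_0,s]$ and $D_{il}(t_0)+D_{lj}(t_0)\le a$. The number of usable vertices is binomial. It has at least $z(t_0,a)^2-1$ trials and success probability $(1-d^{-1/5})e^{t_0-s}$, so its mean is at least $d^{1/4-o(1)}$. By Chernoff's bound and monotonicity in $s$ and $a$, it is very likely at least

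$$
(1-o(1))\,z(t_0,a)^2e^{t_0-s}\qquad\text{for all }j,s,a.\tag{10}
$$

Condition further on the clocks at $i$ and $k$ up to time $t'$. Condition also on the entire clocks of $il$ for $l\in S_i$ and of $kl$ for $l\in S_k$. Assume the estimate for $|W|$, the bound (10), and its analogue for $k$.

*Independent upper bounds on lengths.* For $j\in W$, let $s$ be the last ring of $ij$ before $t$. If $s\in\mathcal J$, set

$$
X_j=\min\{D_{il}(t_0)+D_{lj}(t_0):\ l\in S_i,\ \ il\text{ and }lj\text{ are silent on }(t_0,s]\}.
$$

Set $X_j=\infty$ if $s\notin\mathcal J$ or there is no such $l$. By the triangle inequality, $D_{ij}(t)=D_{ij}(s)\le X_j$. Define $Y_j\ge D_{kj}(t)$ in the same way using $S_k$. Under our conditioning, all the $X_j$ and $Y_j$ depend on disjoint sets of clocks, so they are independent.

On $\mathcal J$ the last ring has density $e^{s-t}$. Each edge $lj$ is silent on $(t_0,s]$ with probability $e^{t_0-s}$. Thus (10) and (6) give, uniformly in $a\in\mathcal I$,

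$$
\Pr(X_j\le a)\ge(1-o(1))\int_{\mathcal J}e^{s-t}\big(1-e^{-z(s,a)^2}\big)\,\mathrm ds=(1-o(1))\sqrt\pi\,a^\beta e^{-t}.
$$

The same holds for $Y_j$. As $\mathcal I$ is symmetric about $x/2$, integration by parts gives

$$
\Pr(X_j+Y_j\le x)\ge(1-o(1))\,\pi e^{-2t}\int_{\mathcal I}(x-a)^\beta\,\mathrm d(a^\beta)=(1-o(1))\,\pi B\,z(t,x)^2.
$$

The last step holds because the $\mathrm{Beta}(\beta,\beta+1)$ law has mean $\frac12-O(1/L)$ and variance $O(1/L)$.

The number of $j\in W$ with $X_j+Y_j\le x$ is therefore a sum of independent indicators, with mean at least $(1+\varepsilon-o(1))z(t,x)^2\ge d^{0.4}$. Chernoff's bound completes the induction step, and a union bound over $t,i,k$ and the grid proves the lemma. ∎

*Proof of Theorem 3.* Let $m(t)$ and $\bar m(t)$ be the smallest and largest lengths at time $t$ when the process starts from $1$. By (2) and the law of large numbers, for every $t>0$,

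$$
\frac{\mathbb E\ln m(t)}t\le\frac1{\beta_d}\le\frac{\mathbb E\ln\bar m(t)}t.
$$

Take $t=\lfloor L^3\rfloor$.

If $\pi dB=1-\varepsilon$, Lemma 4 gives $\ln m(t)\ge t/\beta-O(1)$ with probability at least $1-d^{-1/5}$. Since $\ln m(t)\ge0$ always, $\beta_d\le\beta+o(1)$.

If $\pi dB=1+\varepsilon$, Lemma 5 and the triangle inequality show that very likely $\ln\bar m(t)\le t/\beta+O(1)$. Also $\ln\bar m(t)$ never exceeds the number of rings, so by Cauchy–Schwarz the exceptional event contributes $o(1)$ to its mean. Hence $\beta_d\ge\beta-o(1)$.

The function $\ln\binom{2\beta}\beta$ is increasing with bounded derivative, so

$$
\frac{\pi+o(1)}{1+\varepsilon}\le\frac1d\binom{2\beta_d}{\beta_d}\le\frac{\pi+o(1)}{1-\varepsilon}.
$$

Let $\varepsilon\to0$. Formula (1) follows from $\binom{2\beta}\beta\sim4^\beta/\sqrt{\pi\beta}$. ∎

## C Proof of Theorem 4

We keep the Poisson clocks and fix $0<\varepsilon\le\frac14$. With probability tending to one, there are $(1+o(1))Nt$ rings by time $t\asymp L$. So we must show that the order first exceeds $h=2^r$ at time $(2+r/2+o(1))L$.

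**Upper bound.** Apply Lemmas 3 and 4 with $x=hD_0$, for which $t_1=(1+r/2+o(1))L$. At $t=t_1+(1+2\varepsilon)L$ they give $m(t)>h$ with probability tending to one. Now use Theorem 1(1).

**Lower bound.** Let $t=(2+r/2-\varepsilon)L$. We find a curve of starting points along which an error term of degree at most $h$ survives until time $t$.

*Leading coefficients.* Take an ordered tuple of $h+1$ distinct vertices, relabeled $0,\dots,h$, and start from

$$
U(\xi)=\prod_{a=0}^{h-1}G(a,a+1,\xi).
$$

By (3), pivots with an endpoint outside the tuple do nothing. Within the tuple, the bounds $U_{ab}=O(\xi^{|a-b|})$ hold initially and are preserved, as in the proof of Theorem 1.

Let $Y_{ab}=\lim_{\xi\to0}\xi^{a-b}U_{ab}$. The matrix $Y$ is upper triangular with unit diagonal. The map $U\mapsto Y$ respects products, and so sends $U^T$ to $Y^{-1}$. By (3), a pivot $a<b$ multiplies $Y$ on the right by $I-\eta_{ab}E_{ab}$, where $E_{ab}$ is a matrix unit and

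$$
\eta_{ab}=Y_{ab}+\kappa_{ab}^{-1}\sum_{a<c<b}Q_{abc}(I)\,(Y^{-1})_{ac}Y_{cb}.\tag{11}
$$

Consequently, the principal block of $Y$ on an interval $[a,b]$ evolves on its own, and only under pivots inside that interval. If $Y\ne I$ at time $t$, the order is at most $h$.

*One tuple.* For $0\le l\le r$, call $ab$ a *dyadic pair of level $l$* if $b=a+2^l$ and $2^l$ divides $a$. Put $s_l=lL/2$ for $l\le r$, and $s_{r+1}=t$. Let $\mathcal S$ be the event that, for each $l$, every dyadic pair of level $l$ is silent on $(s_l,s_{l+1}]$. There are $2h-2$ dyadic pairs besides the root $0h$, so

$$
p:=\Pr(\mathcal S)=d^{-(h-1)}d^{-(2-\varepsilon)}=d^{-h-1+\varepsilon}.
$$

Let $\mathcal A=\mathcal S\cap\{Y(t)\ne I\}$. We claim that $\Pr(\mathcal A)\ge c_rp$, where $c_r>0$ depends only on $r$.

For each dyadic pair $ab$ of level $l\ge1$, with midpoint $c$, require in addition that during $(s_l,s_l+1]$ the pairs inside $[a,b]$ ring exactly twice: once at $ac$ and once at $cb$. Given $\mathcal S$, this has a positive probability depending only on $r$. Condition on everything except which of the two rings comes first for each such $ab$. These $h-1$ choices are independent fair bits.

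We choose the bits, level by level, so that $\eta_{ab}\ne0$ at time $s_{l+1}$ for every dyadic pair of level $l$. This value depends only on the bits of dyadic pairs inside $[a,b]$. At level $0$, silence gives $\eta_{a,a+1}=-1$.

At level $l\ge1$, both $\eta_{ac}$ and $\eta_{cb}$ are nonzero at time $s_l$, and neither pivot changes the other's coefficient. The two possible products of $I-\eta_{ac}E_{ac}$ and $I-\eta_{cb}E_{cb}$ differ by $\eta_{ac}\eta_{cb}E_{ab}$. So the two resulting blocks on $[a,b]$ differ only in the corner entry $Y_{ab}$, by a nonzero amount.

The pair $ab$ is silent until $s_{l+1}$, and no other pivot inside $[a,b]$ uses the corner entry. The difference therefore persists. By (11), at least one choice of the bit gives $\eta_{ab}\ne0$ at time $s_{l+1}$.

At the root this gives $Y(t)\ne I$. At least one of the $2^{h-1}$ assignments thus succeeds, which proves the claim.

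*Many tuples.* Let $X$ count the tuples for which $\mathcal A$ occurs. Then $\mathbb EX\ge c_r'd^{\varepsilon}$. Tuples sharing at most one vertex use disjoint clocks and give independent events.

The dyadic pairs of a tuple form a triangulated polygon. Two tuples sharing $v\ge2$ vertices therefore share at most $2v-3$ dyadic pairs. For a shared pair, the two required silent intervals overlap for time at most $L/2$, except that a common root contributes $(2-\varepsilon)L$. The joint probability of the two events is thus at most

$$
p^2d^{(2v-4)/2+2-\varepsilon}=p^2d^{\,v-\varepsilon}.
$$

There are $O_r(d^{2h+2-v})$ such pairs of tuples, so $\operatorname{Var}X=O_r(d^\varepsilon)$. By Chebyshev's inequality, $\Pr(X=0)=O_r(d^{-\varepsilon})$. With probability tending to one, the order at time $t$ is therefore at most $h$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
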